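# How large must the entry bound be in binary matrix completion?

Claude

*Autonomous unpublished manuscript*

**Summary.** We fit a binary matrix of sign-rank at most $r$ by a matrix of rank at most $r$ with entries bounded by $\alpha$. For fixed $r\ge3$, the worst-case ramp loss over all matrix sizes has exact order $1/\log\log\alpha$. For the hinge and logistic losses, no bound independent of the size works once $r\ge 3$. For $r\ge4$, a $d\times d$ matrix can require $\alpha$ doubly exponential in $d$ to reach even a small constant loss.

**Assumption 1 (Low sign-rank).** The target $\boldsymbol Y=[\![y_{ij}]\!]\in\{-1,1\}^{d_1\times d_2}$ lies in $\mathcal S(r)$, the set of sign patterns of matrices with rank at most $r$ and no zero entry.

The candidate set and the loss are
$$\mathcal P(r,\alpha)=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_\infty\le\alpha\},\qquad L_\ell(\Theta)=\frac1{d_1d_2}\sum_{i,j}\ell(y_{ij}\theta_{ij}).$$
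Here $\ell$ is the hinge loss $(1-t)_+$, the logistic loss $\log_2(1+e^{-t})$, or the ramp loss $\min\{1,(1-t)_+\}$. The misclassification error $\mathrm{MCE}(\Theta)$ is the fraction of entries with $y_{ij}\theta_{ij}\le0$. Pointwise inequalities give
$$\mathrm{MCE}\le L_{\rm ramp}\le L_{\rm hinge}\le 2L_{\rm logistic}.$$

**Proposition 1 (Rank at most two).** *If $r\le2$ and $\boldsymbol Y\in\mathcal S(r)$, then $\min_{\mathcal P(r,\alpha)}L_\ell\le2/\alpha$ for all three losses.*

*Proof.* For $r=1$, take $\alpha\boldsymbol Y$. For $r=2$, flip and reorder the columns so that their vectors have nondecreasing angles in $[0,\pi)$. Row $i$ then changes sign at most once, say after position $k_i$. Put $\theta_{ij}=\pm\alpha\sin(\pi(j-k_i-\frac12)/d_2)$, with the sign matching row $i$. This matrix has rank at most two. For the two convex losses, each row has average loss at most
$$\frac2{d_2}\sum_{m\ge1}\ell\Big(\frac{2\alpha(m-1/2)}{d_2}\Big)\le\frac1\alpha\int_0^\infty\ell\le\frac2\alpha .$$
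The ramp loss is at most the hinge loss. $\square$

## 1 Problem

Wang (2020) predicts missing entries by minimizing the hinge or logistic loss over $\mathcal P(r,\alpha)$. That note observes that the approximation error is zero when the Bayes rule is the sign of a member of $\mathcal P(r,\alpha)$. For the misclassification error this holds for every $\alpha>0$, by rescaling. The estimators, however, minimize a loss that depends on the scale.

If the target has no noise and the rank is correctly specified, how large must $\alpha$ be for this loss to be small? Can $\alpha$ be chosen without knowing the size of the matrix?

## 2 Earlier solutions

Davenport et al. (2014) and Cai and Zhou (2013) assume that the true parameter obeys the entry bound. The hinge-loss rates of Alquier et al. (2019) involve the ordinary rank of the Bayes matrix. Srebro et al. (2004) and Lee et al. (2021) obtain sign-rank guarantees for the zero-one loss, where scale plays no role. Long and Servedio (2010) show that convex losses can fail under label noise. Our examples have no noise.

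The closest results concern exact realization. Goodman, Pollack and Sturmfels (1989) proved that planar order types can require doubly exponential coordinates, and that such coordinates suffice. Kang and Müller (2012) proved an analogue for dot product graphs.

These theorems do not determine the cost of an approximate fit. Repeating the rows and columns of a hard $K\times K$ instance guarantees hardness only below error $K^{-2}$. In the other direction, semialgebraic regularity (Fox et al., 2016) reduces a fit with error $\varepsilon$ to $\mathrm{poly}(1/\varepsilon)$ blocks. Dorfer et al. (2026) use such a regularity lemma to approximate dense order types. These routes place $\log\log\alpha$ between two different powers of $1/\varepsilon$ for a bounded loss. They give no upper bound for an unbounded loss, since one wrong entry may then cost about $\alpha$.

## 3 New proposal

The table gives the entry bound needed for loss at most $\varepsilon$ on the worst $d\times d$ matrix in $\mathcal S(r)$. Here $r$ is fixed, $d$ is large, and $\varepsilon$ is below a constant depending on $r$.

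| Rank | Ramp loss | Hinge or logistic loss ($\varepsilon$ fixed) |
|---|---|---|
| $r\le2$ | $\alpha=2/\varepsilon$ suffices | $\alpha=2/\varepsilon$ suffices |
| $r=3$ | $\log\log\alpha\asymp\min(d,1/\varepsilon)$ | between $2^{cd}$ and $2^{2^{Cd}}$ |
| $r\ge4$ | $\log\log\alpha\asymp\min(d,1/\varepsilon)$ | $\log\log\alpha\asymp d$ |

The proofs have three steps.

1. We apply sample compression (Littlestone and Warmuth, 1986) to the rows and then to the columns. The whole fit then depends on only $O(1/\varepsilon)$ real parameters.
2. We build a chain of repeated squarings that survives the deletion of half of its links. It is held in place by von Staudt constructions and the perturbation technique for constructible configurations (see Shor, 1991).
3. We arrange several chains in a cycle. However the rows and columns are rescaled, one chain has large entries along its decision boundary. A convex loss then charges heavily for errors in that chain.

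## 4 Theory

Positive constants $c,C,\alpha_0,d_0$ depend only on $r$.

**Theorem 4.1 (Ramp loss).** *Let $r\ge3$ and $\alpha\ge\alpha_0$.*

*(a) For every $\boldsymbol Y\in\mathcal S(r)$, of any size, some $\Theta\in\mathcal P(r,\alpha)$ has $y_{ij}\theta_{ij}\ge1$ outside a fraction $C/\log\log\alpha$ of the entries. No entry needs to be excluded if $\log\log\alpha\ge C\min(d_1,d_2)$.*

*(b) For every $d\ge C\log\log\alpha$, there is a $d\times d$ matrix $\boldsymbol Y\in\mathcal S(r)$ with*
$$\min_{\mathcal P(r,\alpha)}L_{\rm ramp}\ge \frac c{\log\log\alpha}.$$
*Every minimizer also has $\mathrm{MCE}\ge c/\log\log\alpha$.*

**Theorem 4.2 (Convex losses).** *Let $r\ge3$ and $d\ge d_0$. There is a $d\times d$ matrix $\boldsymbol Y\in\mathcal S(r)$ on which every $\Theta\in\mathcal P(r,\alpha)$ has hinge loss and logistic loss at least $c$, provided that*
$$\alpha\le\begin{cases}2^{cd},&r=3,\\ 2^{2^{cd}},&r\ge4.\end{cases}$$

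Together with Proposition 1, this shows that the optimal hinge or logistic loss tends to zero as $\alpha\to\infty$, uniformly in the size, if and only if $r\le2$.

**Corollary 1 (Ramp estimator).** *Let $r\ge3$ and $\alpha\ge\alpha_0$. Observe $n$ i.i.d. pairs, each a uniform index $(i,j)$ with a possibly noisy label. Suppose that a Bayes rule lies in $\mathcal S(r)$. With probability at least $1-\delta$, every minimizer of the empirical ramp loss over $\mathcal P(r,\alpha)$ has excess misclassification risk at most*
$$\frac C{\log\log\alpha}+C\sqrt{\frac{d_1+d_2+\log(1/\delta)}n}.$$

**Corollary 2 (Large-margin estimator and MLE).** *Let $r\ge24$ and $d\ge d_0$, and let $\ell$ be the hinge or logistic loss. There is a $d\times d$ matrix $\boldsymbol Y\in\mathcal S(r)$ such that, for $\alpha_0\le\alpha\le2^{2^{cd}}$, every $\Theta\in\mathcal P(r,\alpha)$ whose loss is within $c$ of the minimum has $\mathrm{MCE}\ge c$. For $\alpha\ge2^{2^{Cd}}$, every exact minimizer has $\mathrm{MCE}=0$, for every $d\times d$ target in $\mathcal S(r)$.*

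**Remark 1 (Partial observation).** By the Rademacher bound in Wang (2020), the empirical and full losses differ uniformly by $O(\alpha\sqrt{rd/|\Omega|})$ with high probability. Corollary 2 therefore applies to both estimators of that note once $|\Omega|\ge C\alpha^2d$. The best candidate has zero MCE, so the excess-MCE bound stated there as Corollary 1 needs a further hypothesis.

**Remark 2 (Ties).** Counting zeros as errors is inessential. If $\operatorname{sign}0$ is fixed to be $1$ or $-1$, stack $\boldsymbol Y$ on $-\boldsymbol Y$ and apply our arguments to half the difference of the two fitted blocks. This at most doubles the loss and the MCE, and does not increase a convex loss.

**Remark 3 (What is left open).** We do not determine the convex-loss threshold at $r=3$. The rank 24 is not optimized. We claim no efficient algorithm for the ramp estimator.

## 5 Proofs

### 5.1 Upper bounds

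We use the following consequence of Basu and Roy (2010). Consider $s$ integer polynomials in $k$ variables, with degree at most $D\ge2$ and coefficients of at most $\tau$ bits. Every satisfiable system of sign conditions on them has a solution of norm at most $2^{(\tau+\log s)D^{O(k)}}$.

*Proof of Theorem 4.1(a).* Assume $d_2\le d_1$, and choose $u_i,v_j\in\mathbb R^r$ with $y_{ij}\langle u_i,v_j\rangle\ge1$. For a list $J$ of columns, let $u_i'$ be the minimum-norm solution of
$$y_{ij}\langle u,v_j\rangle\ge1,\qquad j\in J.$$
By the KKT conditions and Carathéodory's theorem, $u_i'$ is determined by a basis $B$ of at most $r$ linearly independent tight constraints:
$$u_i'=V_B^{T}(V_BV_B^{T})^{-1}y_{iB}.\tag{1}$$
Here $V_B$ has rows $v_j$, $j\in B$. Deleting a constraint outside $B$ does not change the solution.

Among $m+1$ i.i.d. uniform columns, at most $r$ can therefore be violated by the solution computed from the other $m$. By symmetry, some list $J$ of length $m$ makes
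$$E=\{(i,j):y_{ij}\langle u_i',v_j\rangle<1\}$$
a fraction at most $r/(m+1)$ of the entries. If $m\ge d_2$, take all columns, so that $E$ is empty.

For each $j$, let $v_j'$ be the minimum-norm solution of $y_{ij}\langle u_i',v\rangle\ge1$ over all $i$ with $(i,j)\notin E$. This system is feasible because $v_j$ solves it. Thus $v_j'$ is given by a formula of type (1) in at most $r$ of the $u_i'$.

Freeze all bases and signs, and regard the $mr$ coordinates of $(v_j)_{j\in J}$ as variables $x$. Clearing the Gram determinants gives
$$u_i'=\tilde u_i(x)/f_i(x),\qquad v_j'=\tilde v_j(x)/g_j(x).$$
The numerators and denominators are integer polynomials whose degrees and coefficients are bounded in terms of $r$. The denominators are positive at the original $x$. Each pair $(i,j)$ involves at most $r(r+1)$ members of $J$. Hence the following system in $(x,z)$ has only $Cm^{r(r+1)}$ distinct polynomials:
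$$f_ig_j>0,\qquad -zf_ig_j\le\langle\tilde u_i,\tilde v_j\rangle\le zf_ig_j,\qquad y_{ij}\langle\tilde u_i,\tilde v_j\rangle\ge f_ig_j\ \text{ for }(i,j)\notin E.$$
The system is satisfiable, so it has a solution with $z\le2^{2^{Cm}}$. At that solution, $[\![\langle u_i',v_j'\rangle]\!]$ lies in $\mathcal P(r,z)$ and has margin at least one outside $E$. Take $m=\lfloor C^{-1}\log\log\alpha\rfloor$. $\square$

*Proof of Corollary 1.* Apply Theorem 4.1(a) to the Bayes rule. The resulting matrix has ramp risk at most the Bayes risk plus $C/\log\log\alpha$.

Each condition that the ramp loss exceed a given level is a quadratic inequality in the $r(d_1+d_2)$ factor coordinates, or is trivial. By Warren's (1968) bound, as in Srebro et al. (2004), the loss class has pseudo-dimension $O(r(d_1+d_2))$. The standard uniform deviation bound for $[0,1]$-valued classes gives the second term. Finally, the ramp loss dominates the zero-one loss. $\square$

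### 5.2 Test matrices

A *configuration* is a list of nonzero vectors in $\mathbb R^r$, each declared a row or a column. Each vector has a possibly empty set of *anchors*. These are linearly independent earlier vectors of the other kind that are orthogonal to it.

**Lemma 1 (Signs enforce orthogonality).** *Each vector of a configuration can be replaced by a cloud of $2^r$ vectors so that all row-column inner products are nonzero and the following hold.*

*(a) If $\langle z,z'\rangle\ne0$, the block between the two clouds has the sign of $\langle z,z'\rangle$ throughout.*

*(b) Let $\Theta$ be a matrix of rank at most $r$ indexed by the cloud members. Let $Z$ be a sublist that contains the anchors of its members, and suppose that $\Theta$ has no sign error between a member of $Z$ and its anchors. Then there are vectors $\hat z\in\mathbb R^r$, $z\in Z$, that satisfy the anchor orthogonalities. Each $\langle\hat z,\hat z'\rangle$ is a convex combination of the entries of $\Theta$ in block $(z,z')$.*

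*Proof.* Let $z$ have anchors $z_1,\dots,z_m$, and choose $z_k^*$ with $\langle z_k^*,z_l\rangle=\delta_{kl}$. The cloud of $z$ is
$$z+\eta_z\sum_{k\le m}\sigma_kz_k^*,\qquad\sigma\in\{-1,1\}^r.$$
Choose the $\eta_z>0$ small, each much smaller than those later in the list. Then (a) holds, and member $\sigma$ has sign $\sigma_k$ against the whole cloud of $z_k$. A small generic perturbation preserves these signs and removes zero inner products.

For (b), factor $\Theta$ in $\mathbb R^r$. We choose each $\hat z$, in order, from the convex hull of the factor vectors of its cloud. The map $x\mapsto(\langle x,\hat z_k\rangle)_{k\le m}$ sends these factor vectors into all open orthants of $\mathbb R^m$. The convex hull of their images therefore contains zero. $\square$

**Lemma 2 (Reference vectors).** *Let $r\ge3$, and let $\mathcal A$ be a finite set of nonzero rows and columns over $\mathbb Q(w)$. For every sufficiently large integer $w_0$, there is a list $\mathcal R\supset\mathcal A$ over $\mathbb Q(w)$ that is a configuration for all real $w>w_0$ and has the following property.*

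*Fix $w>w_0$. Suppose that vectors $\hat z$, $z\in\mathcal R$, satisfy the anchor orthogonalities and reproduce the sign of every nonzero inner product. Then there are a number $\hat w>w_0$ and a change of coordinates, preserving inner products, after which each $\hat z$ is a positive multiple of $z(\hat w)$.*

*Proof.* Start with the following vectors:

- the rows $e_1,\dots,e_r$;
- each column $e_k$, anchored at the rows $e_l$, $l\ne k$;
- the all-one column;
- the column $e_1+we_2$, anchored at the rows $e_3,\dots,e_r$.

The hatted coordinate rows and columns have a positive diagonal inner product matrix. After a change of coordinates, all these hatted vectors are positive multiples of the originals, with some $\hat w>0$ in place of $w$.

By von Staudt's constructions, every point and hyperplane over $\mathbb Q(w)$ is obtained from this list by finitely many joins and meets. Those over $\mathbb Q$ do not need the last column. Each step adds a vector anchored at $r-1$ independent earlier vectors. Append steps producing $\mathcal A$.

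Take $w_0$ beyond all real zeros and poles of the nonzero coordinates, and of one nonzero maximal minor of each anchor set. Append a construction over $\mathbb Q$ of the row $e_2-w_0e_1$.

By induction, each hatted vector in the last construction is a multiple of the original. Its signs against the coordinate vectors make the multiple positive. The sign of $e_2-w_0e_1$ against $e_1+we_2$ then gives $\hat w>w_0$. No construction step degenerates at $\hat w$, and no coordinate changes sign between $w$ and $\hat w$. The same induction thus applies to the rest of the list. $\square$

**Ladders.** Define
$$\mathsf R(\xi,\zeta)=(\xi\zeta,-\zeta,1),\quad \mathsf A(a)=(1,a,0),\quad\mathsf B(b)=(0,-1,-b),\quad\mathsf C(\gamma)=(1,0,-\gamma),$$
so that
$$\langle\mathsf R,\mathsf A\rangle=\zeta(\xi-a),\qquad\langle\mathsf R,\mathsf B\rangle=\zeta-b,\qquad\langle\mathsf R,\mathsf C\rangle=\xi\zeta-\gamma.\tag{2}$$
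A ladder has rungs $t=1,\dots,T$. We use two types.

- A rung of a *squaring ladder* has rows $\mathsf R(p_t,1),\mathsf R(1,q_t),\mathsf R(\xi_t,\zeta_t)$ and columns $\mathsf A(a_t),\mathsf B(b_t),\mathsf C(\gamma_t)$.
- A rung of a *doubling ladder* has rows $\mathsf R(p_t,1),\mathsf R(\xi_t,2)$ and columns $\mathsf A(a_t),\mathsf C(\gamma_t)$.

The $T$ vectors of one form in a ladder make up a *family*. Put $x_t=16^{2^t}$. Choose $p_t,q_t,\xi_t,\zeta_t$ within one percent of $x_t$, and $a_t,b_t,\gamma_t$ within one percent of $3x_t$. Then, for $s<t$,
$$\gamma_s<p_t,\quad\gamma_s<q_t,\quad p_s<a_t,\quad q_s<b_t,\quad a_s<\xi_t,\quad b_s<\zeta_t,\quad\xi_s\zeta_s<\gamma_t.\tag{3}$$
In a doubling ladder, set $\zeta=2$ and omit the inequalities involving $q$ or $b$. Each inequality records the sign of an inner product (2) between rungs $s$ and $t$.

For $k=\lfloor(n-1)/4\rfloor$, put $F(n)=2\cdot8^{2^k}$ for a squaring ladder and $F(n)=16(3/2)^k$ for a doubling ladder. In both cases $F(n)>n$.

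**Lemma 3 (Growth).** *Give the free parameters of rungs $t_1<\dots<t_n$ new values above 16. Suppose that (3) holds up to an additive error of one for consecutive rungs of this sequence. Then one of these rungs has $\gamma_t\ge F(n)$. If $n\ge5$, then $\gamma_{t_5}-\gamma_{t_1}\ge8$.*

*Proof.* Write $\gamma=\gamma_{t_j}$. Three steps of (3) give $\xi_{t_{j+3}}\ge\gamma-3$. In a squaring ladder they also give $\zeta_{t_{j+3}}\ge\gamma-3$. Hence $\gamma_{t_{j+4}}\ge(\gamma-3)^2-1\ge\gamma^2/2$ in a squaring ladder, and $\gamma_{t_{j+4}}\ge2(\gamma-3)-1\ge3\gamma/2$ in a doubling ladder. Iterate. $\square$

**Placement.** Put $W=w^{32}$. To place a ladder by $H\in GL_r(\mathbb Q(w))$ with weight $\kappa\in\{1,W\}$, pad its vectors with zeros. Then replace each row $u$ by $uH$ and each column $v$ by $\kappa H^{-1}v$. This multiplies (2) by $\kappa$.

Each design below has a bounded number of placed ladders. For each ladder, put into $\mathcal A$ the vectors
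$$e_k\quad\text{and}\quad e_k\pm Ke_l\qquad(k\ne l,\ K\in\{1,2,16,w\}),$$
as both rows and columns, placed in the same way. Call the members of the resulting list $\mathcal R$ *references*. Their number depends only on $r$. We take $w_0$ large enough that every $H$ is defined and invertible for $w>w_0$.

Fix $w>w_0$ above all ladder parameters, and append the ladder vectors to $\mathcal R$. Anchor each at the references that express its zero coordinates and its fixed coordinate ratio, if it has one.

In our designs, no row family is identically orthogonal to a column family. For $r=3$, each family spans at least a plane. For $r\ge4$, a row will have three nonzero coordinates among the first four, and a column will have two, with a free ratio. We may therefore choose the parameters generically, so that no ladder row is orthogonal to a ladder column. By Lemma 1(a), every block between ladder clouds has constant sign.

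**Repetition.** Form $\boldsymbol Y\in\mathcal S(r)$, of size $d\times d$, by repeating the cloud members. Each member of a reference cloud gets between $\rho d$ and $2\rho d$ copies. Each member of a ladder cloud gets at least $\beta d/T$ copies. For suitable $\beta,\rho_0\in(0,1)$ depending only on $r$, this is possible whenever $\rho\le\rho_0$ and $d\ge\max(1/\rho,T/\beta)$.

A *transversal* selects one copy of every member, independently and uniformly. Let $f\ge0$ be a function on the entries with mean $\bar f$. The expected sums of $f$ over the three parts of a transversal are at most
$$\underbrace{\bar f/\rho^2}_{\text{reference–reference}},\qquad\underbrace{\bar fT/(\rho\beta)}_{\text{reference–ladder}},\qquad\underbrace{\bar fT^2/\beta^2}_{\text{ladder–ladder}}.\tag{4}$$

**Lemma 4 (Recovering the ladders).** *Let $\operatorname{rank}\Theta\le r$, and fix a transversal with no sign error between references. There is $\hat w>w_0$ with the following property.*

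*Each ladder vector $z$ with no sign error against the references has a representative $\hat z$. It is a positive multiple of the placed vector of the same form, with $\hat w$ in place of $w$ and new parameters in $(16,\hat w)$. Each $\langle\hat z,\hat z'\rangle$ is a convex combination of the entries in the corresponding block of the transversal.*

We call the positive multiple the *scale* of $z$.

*Proof.* Apply Lemma 1(b) to the references and these ladder vectors, and then apply Lemma 2. Undo the placement at $\hat w$. The anchors fix the zero coordinates and fixed ratios. The references $e_k$ fix the signs of the other coordinates. Each free parameter is, up to sign, a ratio of two coordinates. The references with $K=16$ and $K=w$ confine it to $(16,\hat w)$. $\square$

### 5.3 Proof of Theorem 4.1(b)

Use one squaring ladder, with $H=I$, $\kappa=1$ and $\rho=\rho_0$. Choose $T\ge8$ of order $\log\log\alpha$ such that $F(\lfloor T/4\rfloor)\ge8\alpha^2$.

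Suppose that $\Theta\in\mathcal P(r,\alpha)$ has $\mathrm{MCE}\le c_1/T$, where $c_1=c_1(r)$ is small. By (4) and Markov's inequality, with probability at least $1/2$ a transversal has no error involving a reference and at most $T/4$ other errors. Delete the rungs involved in those errors. There remain $n\ge T/2$ rungs, whose new parameters from Lemma 4 satisfy (3) for every pair.

Apply Lemma 3 to the first $\lfloor n/2\rfloor$ remaining rungs. By (3), each later remaining rung $s$ has $q_s\ge8\alpha^2$. Take two such rungs $s<t$. Let $u,u'$ be the representatives of $\mathsf R(p_s,1),\mathsf R(1,q_s)$, and let $v,v'$ be those of $\mathsf A(a_t),\mathsf B(b_t)$. The scales cancel in the ratio
$$\left|\frac{\langle u,v\rangle\langle u',v'\rangle}{\langle u,v'\rangle\langle u',v\rangle}\right|=\frac{(a_t-p_s)(b_t-q_s)}{q_s(a_t-1)(b_t-1)}\le\frac2{q_s}\le\frac1{4\alpha^2}.$$
The denominator on the left has absolute value at most $\alpha^2$. One factor of the numerator thus has absolute value at most $1/2$. Its block has constant sign and no error, so it contains an entry of ramp loss at least $1/2$.

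There are at least $T^2/64$ such pairs $(s,t)$, and they give distinct blocks. The expected ladder–ladder ramp loss is therefore at least $T^2/256$. By (4), every $\Theta\in\mathcal P(r,\alpha)$ satisfies
$$\mathrm{MCE}(\Theta)>c_1/T\qquad\text{or}\qquad L_{\rm ramp}(\Theta)\ge\beta^2/256.$$
Either alternative gives the lower bound on the loss. For $\alpha\ge\alpha_0$, part (a) excludes the second alternative for a minimizer. $\square$

### 5.4 Proofs of Theorem 4.2 and Corollary 2

A *site* is an invertible matrix $G$ over $\mathbb Q(w)$. A row family is *at* $G$ if its vectors satisfy $\|zG^{-1}\|_1\le w^3$. A column family is at $G$ if its vectors satisfy $\|Gz\|_\infty\le w^3$. These bounds are required for all $w>w_0$ and all parameters in $[1,w]$; we enlarge $w_0$ to absorb constants. A row and a column at the same site have inner product at most $w^6$ in absolute value.

We assign each family to one site. If a ladder has a row family at $G$ and a column family at $G'$, it has an *arc* $G\to G'$, whose weight is that of the ladder.

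**Design for $r\ge4$.** For $k=1,\dots,4$, let $D_k$ be diagonal, with $W$ in the first $k-1$ positions and $1$ elsewhere. Put squaring ladder $k$ in the coordinates $\{1,2,3,4\}\setminus\{k\}$ and place it by $D_k$. Use weight $1$ for $k\le3$ and weight $W$ for $k=4$.

The rows of ladder $k$ are at $D_k$. Its columns vanish in coordinate $k$, so they are at $D_{k+1}$, with indices taken cyclically. The four arcs form a cycle whose weights multiply to $W$.

**Design for $r=3$.** Fix generic integer matrices $M_1,M_2,M_3$. The sites are $G_0=I$ and, for $i=1,2,3$,
$$G_i=\operatorname{diag}(W,1,1)M_i,\quad G_{i2}=\operatorname{diag}(W,W,1)M_i,\quad G_{i3}=\operatorname{diag}(W,1,W)M_i.$$
We use three kinds of doubling ladders. The stated sites follow because $\mathsf A$ has third coordinate zero and $\mathsf C$ has second coordinate zero.

1. For each $i<j$, place a ladder with weight $1$ by a constant invertible matrix whose third and second rows are the first rows of $M_i$ and $M_j$. Its rows are at $G_0$, its $\mathsf A$-columns at $G_i$, and its $\mathsf C$-columns at $G_j$.
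2. For each $i$, place a ladder with weight $1$ by $G_i$. Its rows are at $G_i$, its $\mathsf A$-columns at $G_{i3}$, and its $\mathsf C$-columns at $G_{i2}$.
3. For $G=G_{ik}$, let $\nu_G$ be the column of $M_i^{-1}$ whose index is the position of the diagonal entry $1$. For each pair $G\ne G'$ of these six sites, choose a constant invertible $M$ with $M\nu_G=e_3$ and $M\nu_{G'}=e_2$. Exchange the roles of rows and columns in a ladder, and place it by $WM$ with weight $W$. Its $\mathsf A$-rows are at $G$, its $\mathsf C$-rows at $G'$, and its columns at $G_0$.

In both designs, every site has a row family.

**Lemma 5 (Rescaling cannot help every ladder).** *Assign a number $\lambda_G>0$ to each site. Call an arc $G\to G'$ of weight $\kappa$ strong if $\kappa\lambda_G/\lambda_{G'}\ge W^{1/4}$. Then some ladder has only strong arcs.*

*Proof.* For $r\ge4$, the four ratios multiply to $W$.

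For $r=3$, the ratios around each triangle $G_0\to G_i\to G_{ik}\to G_0$ multiply to $W$. Each triangle thus has a strong arc. If two strong arcs leave $G_0$, use a ladder of the first kind. If two enter $G_0$, use one of the third kind. Otherwise there is an $i$ for which none of $G_0\to G_i$, $G_{i2}\to G_0$ and $G_{i3}\to G_0$ is strong. Both arcs leaving $G_i$ are then strong, and we use the second kind. $\square$

**Lemma 6 (Small hinge loss forces large entries).** *There is $h>0$, depending on $r$ but not on $\rho$, with the following property in both designs. If $T\ge20$, $\operatorname{rank}\Theta\le r$, $L_{\rm hinge}(\Theta)\le h$ and $\mathrm{MCE}(\Theta)\le h\rho^2$, then $\|\Theta\|_\infty>F(\lceil T/4\rceil)$.*

*Proof.* By (4) and Markov's inequality, some transversal has

- at most $4h<1$ errors between references, hence none;
- at most $4hT/\beta$ reference–ladder errors;
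- ladder–ladder hinge loss at most $4hT^2/\beta^2$.

Call $t$ *good* if the rungs numbered $t$, in all ladders together, have no error against the references, and their rows and columns carry ladder–ladder hinge loss at most $T/40$. At most $4hT/\beta+320hT/\beta^2$ indices are not good. For small $h$, at least $9T/10$ are good. Apply Lemma 4. From now on, $W$ and the weights are evaluated at $\hat w$.

*Step 1: column scales.* In each row family, take the $\lceil T/10\rceil$-th smallest scale among good rungs. Let $\lambda_G$ be the least of these numbers over the row families at $G$. Every row family at $G$ then has fewer than $T/10$ good rungs of scale below $\lambda_G$. One family at $G$ has at least $T/10$ good rungs of scale at most $\lambda_G$.

Consider a column at $G$, in a good rung, with scale $\mu$. At most $T/20$ of its blocks with those rows contain an entry with $y\theta<1/2$. Some block therefore has $y\theta\ge1/2$ throughout. Its sign is constant, so the corresponding hatted inner product has absolute value at least $1/2$. Hence
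$$\mu\ge\frac1{2\hat w^6\lambda_G}.\tag{5}$$

*Step 2: one ladder is amplified.* Choose a ladder by Lemma 5. Keep the good rungs in which each row has scale at least the $\lambda_G$ of its site. There are at most three row families, so at least $T/2$ rungs remain.

Take a row of scale $\lambda$ and a column of scale $\mu$ in these rungs, joined by the arc $G\to G'$. Their hatted inner product is $\kappa\lambda\mu$ times the expression in (2). By (5),
$$\kappa\lambda\mu\ge\frac{\kappa\lambda_G}{2\hat w^6\lambda_{G'}}\ge\frac{\hat w^8}{2\hat w^6}\ge\hat w.\tag{6}$$

*Step 3: a long chain.* Say that two remaining rungs *conflict* if some entry between them has $y\theta<-\hat w$. By goodness, each rung conflicts with at most $T/(40\hat w)$ others. Greedy selection gives $n$ rungs without conflicts, where
$$n\ge\frac{T/2}{1+T/(40\hat w)}\ge\min\{T/4,\ 10\hat w\}.$$
By (2), (6) and $\zeta\ge1$, these rungs satisfy (3) up to an additive error of one. All parameters are below $\hat w$, so Lemma 3 gives $\hat w>F(n)>n$. This rules out $n\ge10\hat w$. Thus $n\ge T/4$ and $\hat w>F(\lceil T/4\rceil)$.

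Finally, two of the chosen rungs have $\gamma$-parameters differing by at least 8. A vector $\mathsf R(p_t,1)$ from a chosen rung has inner product at least 4, in absolute value, with one of the two $\mathsf C$-vectors. By (6), $\|\Theta\|_\infty\ge\hat w$. $\square$

*Proof of Theorem 4.2.* Take $\rho=\rho_0$ and $T=\lfloor\beta d\rfloor$. For small $c$ and large $d$, the stated range of $\alpha$ lies below $F(\lceil T/4\rceil)$. Since $\mathrm{MCE}\le L_{\rm hinge}$, Lemma 6 gives $L_{\rm hinge}>h\rho^2$ on $\mathcal P(r,\alpha)$. The logistic loss is at least half as large. $\square$

*Proof of Corollary 2.* Use the design for $r\ge4$, with $T=\lfloor\beta d\rfloor$. It has twelve column families, each contained in a plane. On the ladder rows, the part of $\boldsymbol Y$ belonging to one column family therefore has sign-rank at most two. Fit the twelve parts by Proposition 1, and put zeros in all reference rows and columns.

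The result lies in $\mathcal P(24,\alpha)$ and has loss at most $2/\alpha+C\rho$. Choose $\rho$ and $\alpha_0$ so that this is at most $h/4$. Every $\Theta$ within $h/4$ of the minimum then has $L_{\rm hinge}\le h$. For $\alpha\le2^{2^{cd}}$, Lemma 6 forces $\mathrm{MCE}(\Theta)>h\rho^2$.

For the last claim, Theorem 4.1(a) gives a fit with margin one on every entry and norm at most $\alpha_1=2^{2^{Cd}}$. Multiplying it by $\alpha_1$ gives a member of $\mathcal P(r,\alpha_1^2)$ with loss below $d^{-2}$. A single sign error costs at least $d^{-2}$, so no minimizer has one when $\alpha\ge\alpha_1^2$. $\square$
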